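# Policy Optimization without Coverage via State-Action Wasserstein Trust Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy optimization with function approximation usually require the training data to cover the states that an optimal policy visits. In continuous control, the coefficient measuring this coverage is typically exponentially large or infinite. We show that a trust region which transports states as well as actions can replace the requirement. Our method, *state-action Wasserstein policy optimization (SA-WPO)*, is model-free and needs critics that are accurate only on the current policy's own distribution. For any smooth nonlinear system with bounded rewards and Gaussian process noise, stable or not, each step gains a fixed fraction of what the best history-dependent controller with nearby trajectories could gain, up to critic and second-order errors. For stable convex stochastic control, the last iterate is globally near-optimal after polynomially many on-policy regressions. The bound has no mismatch coefficient, and it needs no exploratory initial distribution, entropy regularization or regularity of the policies. Transporting states is essential to the method: Wasserstein steps on actions alone can stall on a scalar linear-quadratic problem.

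## 1 Introduction

Policy optimization improves a controller using data that the controller itself generates. Its theory usually asks for more. The guarantees of Kakade and Langford (2002) and Agarwal et al. (2021) compare the training distribution with the visitation distribution of an optimal policy, and they degrade with the density ratio between the two. If two trajectories run a distance $D$ apart under Gaussian noise of size $\sigma$, this ratio is unbounded, and its second moment can be of order $\exp(D^2/\sigma^2)$.

Wasserstein distances remain small where density ratios blow up, which makes them natural candidates for trust regions. Song et al. (2023) asked whether such metrics offer benefits over the KL divergence. They proved that their Wasserstein policy optimization (WPO) and its Sinkhorn variant converge globally when the multiplier vanishes. Their theorem assumes finitely many states and actions, exact advantages, and an initial distribution that covers every state. They left function approximation open.

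**Motivating Example:** Let the next state be $a+0.01W$, where $a\in[-3,3]$ and $W$ is standard normal, and let the reward be $-a^2$. The optimal policy always plays $0$. Consider instead a policy that plays about $-2$ on the interval $(-2,1)$ and about $1$ elsewhere. Its value function has a cliff at each end of the interval, and each of its two actions sits just outside one cliff. Both actions are then strict local maximizers of the action-value function, so local transport of actions makes no progress (Proposition 1). A different local move does help. A state just inside the interval can borrow the action of a neighbor just outside it, which shrinks the interval. This move transports the policy along the *state* space.

However, the example also shows the difficulty. Even in a convex problem, policies can be discontinuous and their action-value functions nonconcave. An analysis cannot assume concavity of $Q^\pi$ or a Lipschitz bound on the iterates.

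In this paper, we combine the two kinds of transport and analyze them without either assumption. Our contributions are as follows:

1. **Algorithm:** We give an explicit update that moves a policy a distance at most $\delta$ in the joint state-action space. It uses two vector-valued critics, fitted by least squares on ordinary rollouts. It never maximizes a nonconcave function, and executing the $K$-th iterate takes at most $K$ critic evaluations.

2. **Local theory:** For general smooth dynamics, one step competes with every history-dependent controller whose trajectories stay within $\delta$ of the current ones (Theorem 1). This gives local optimality in trajectory space at a rate polynomial in the horizon, with no stability assumption (Theorem 2).

3. **Global theory:** When interpolating between trajectories preserves improvement, the last iterate is $\epsilon$-optimal, up to on-policy critic error, after $\tilde O(\epsilon^{-3})$ iterations (Theorem 3). The dependence on the other parameters is polynomial. This covers stable convex control with random affine or monotone concave dynamics (Theorem 4), and the sample complexity is also polynomial (Theorem 5). To our knowledge, it is the first polynomial, coverage-free global guarantee for model-free optimization of unrestricted nonlinear policies on this class.

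*Related work:* Terpin et al. (2022) extended Wasserstein trust regions to continuous actions and proved performance improvement. Zhang et al. (2018) and Pfau et al. (2025) transport actions along the gradient of the critic. Šiška and Zhang (2026), Zhu, Gao and Li (2026) and Zhu, Zhang, Gao and Li (2026) obtain linear rates for methods of this kind. These rates concern the entropy-regularized objective and rest on log-Sobolev or transport inequalities. The inexact analysis in the last paper bounds critic errors uniformly over states and actions. Pacchiano et al. (2020) place Wasserstein penalties on embeddings of whole trajectories.

Conservative mixing is due to Kakade and Langford (2002), and Scherrer and Geist (2014) relate local to global optimality through concentrability. Optimistic exploration can replace given coverage by coverability (Xie et al., 2023), which here can be exponential in the dimension. Global results in control include Fazel et al. (2018) for linear policies and quadratic costs, and Bhandari and Russo (2024) for policy classes closed under improvement. Reisinger et al. (2023) analyze a model-based feedback gradient method under conditions that keep its iterates Lipschitz. For deterministic systems, Fairbank and Alonso (2012) and Pfrommer et al. (2023) obtain locally stationary trajectories from known or learned local models.

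Our interpolation argument borrows from displacement convexity (McCann, 1997) and from optimization under hidden convexity (Fatkhullin et al., 2023). The new ingredients are the state move and the proof that it controls the state component of the gradient for arbitrarily rough policies.

## 2 Background and Notations

**Markov Decision Process (MDP):** States lie in $\mathbb R^n$ and actions in a compact convex set $\mathcal A\subset\mathbb R^m$. The dynamics are
$$s_t=z_t+\sigma W_t,\qquad z_{t+1}=F(s_t,a_t,\xi_t).$$
The $W_t$ are standard Gaussian vectors, the $\xi_t$ are i.i.d. with any law, and $z_0$ has any law, possibly a point mass. All of these are independent. We take $0<\sigma\le1$, since additional noise can be absorbed into $\xi_t$ and $z_0$. The learner observes only states, actions and rewards.

A policy $\pi$ is any Markov kernel from states to actions. Its performance is $J(\pi)=\mathbb E\sum_t\gamma^t r(s_t,a_t)$, and $J^\star$ is the supremum over all history-dependent policies. We write $H=1/(1-\gamma)$, and $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the usual value functions. The visitation distribution $\rho^\pi$ is the mixture of the laws of $(z_t,s_t,a_t)$ with weights $(1-\gamma)\gamma^t$. Norms are Euclidean or the induced operator norms.

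**Assumption 1.** We have $|r|\le1$. The maps $r$ and $F(\cdot,\cdot,\xi)$ are twice continuously differentiable in $(s,a)$, and their first and second derivatives have norm at most $\ell$, where $\ell\ge1$.

Throughout, $L=4H\ell^2/\sigma^2$. Theorem 4 also treats unbounded concave rewards.

**Trajectory Trust Region:** Run $\pi$ to obtain $(s_t,a_t)$. A *$\delta$-neighbor* of $\pi$ is a second controlled process $(s'_t,a'_t)$ with the following properties:

- It has the same initial state and is driven by the same $\xi_t$ and $W_t$.
- Each $a'_t\in\mathcal A$ is a function of $(s_0,a_0,\xi_0,\dots,s_t,a_t)$ and of independent auxiliary randomness.
- Almost surely, $|s'_t-s_t|\le\delta$ and $|a'_t-a_t|\le\delta$ for all $t$.

Neighbors are thus within $\infty$-Wasserstein distance $\delta$ under a synchronous coupling. Their action distributions may be singular with respect to those of $\pi$. Writing $J'$ for the return of a neighbor, the best gain in the trust region is
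$$\Phi_\delta(\pi)=\sup_{\delta\text{-neighbors}}J'-J(\pi)\ \ge0 .$$

## 3 State-Action Wasserstein Policy Optimization

Let $q^\pi(s,u)=\mathbb E_{a\sim\pi(\cdot|s+u)}Q^\pi(s,a)$. This is the value of acting at $s$ as $\pi$ would act at $s+u$. With $e$ uniform on the unit sphere of $\mathbb R^n$, define
$$g_S^\pi(s)=\frac n\delta\,\mathbb E_e\big[q^\pi(s,\delta e)\,e\big],\qquad g_A^\pi(s,a)=\nabla_aQ^\pi(s,a).$$
The first field indicates which neighboring states have better actions to lend. The second is the usual action gradient. Given estimates $\hat g_S$ and $\hat g_A$, we form two policies.

**State move $\pi^S$.** At $s$, put $v(s)=\hat g_S(s)/|\hat g_S(s)|$, with $0/0=0$. Draw $e$ uniformly from the sphere. Keep it with probability $(1+v(s)\cdot e)/2$, and otherwise replace it by $-e$. Play an action drawn from $\pi(\cdot|s+\delta e)$.

**Action move $\pi^A$.** At $s$, draw $a\sim\pi(\cdot|s)$. Play the least-norm maximizer of $\hat g_A(s,a)\cdot b$ over $\{b\in\mathcal A:|b-a|\le\delta\}$.

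The action move is a WPO step for a linearized critic with a hard transport radius.

**SA-WPO Policy Update:** Fix $0<\delta\le\sigma/\ell$ and set $\alpha=L\delta^2/(16H^2)$, so that $\alpha\le1/4$. The update is
$$\pi_{k+1}=\Big(1-\alpha-\frac\alpha n\Big)\pi_k+\alpha\,\pi_k^S+\frac\alpha n\,\pi_k^A, \tag{SA-WPO}$$
where the mixture is taken independently at each time step. The critics enter the analysis only through their on-policy error
$$\epsilon_k=\mathbb E_{\rho^{\pi_k}}\Big[|\hat g_S-g_S^{\pi_k}|+|\hat g_A-g_A^{\pi_k}|\Big].$$
They may be arbitrary measurable functions away from the data.

**Theorem 1 (Performance improvement).** *Under Assumption 1, for every policy $\pi_k$ and all critics,*
$$J(\pi_{k+1})-J(\pi_k)\ \ge\ \frac\alpha n\Big[\Phi_\delta(\pi_k)-H\delta\,(2\epsilon_k+8nL\delta)\Big].$$

The proof is in Appendix A. The main idea is that process noise makes the state gradient of the advantage well defined on average, even when $V^\pi$ is discontinuous. This averaged gradient governs the gain of every neighbor, and the state move realizes a fixed fraction of it.

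## 4 Theoretical Analysis

The critics may be random, and we let $\bar\epsilon=\sup_k\mathbb E\,\epsilon_k$. The initial policy is arbitrary. We first record what Theorem 1 gives with no further structure. Theorems 2 and 3 are proved in Appendix B.

**Theorem 2 (Local optimality).** *Under Assumption 1, let $\epsilon\in(0,1]$ and $\delta=\epsilon/(16nLH)$. For $K=\lceil4nH/(\alpha\delta\epsilon)\rceil=O(n^4L^2H^6/\epsilon^4)$,*
$$\frac1K\sum_{k<K}\frac{\mathbb E\,\Phi_\delta(\pi_k)}{\delta}\le\epsilon+2H\bar\epsilon .$$

For a global result, we ask that a proportional share of the optimality gap can be recovered nearby.

**Assumption 2.** There is $D\ge1$ such that $\Phi_\delta(\pi)\ge(\delta/D)\,(J^\star-J(\pi))$ for all $\pi$ and all $\delta\in(0,D]$.

The constant $D$ plays the role of a distance between trajectories. It involves no density ratio.

**Theorem 3 (Global convergence).** *Under Assumptions 1 and 2, with $\theta=\alpha\delta/(nD)$,*
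$$J^\star-\mathbb E J(\pi_K)\le2H(1-\theta)^K+HD\,(2\bar\epsilon+8nL\delta).$$
*In particular, for $\epsilon\in(0,1]$ and $\delta=\epsilon/(16nLHD)$, we have*
$$J^\star-\mathbb EJ(\pi_K)\le\epsilon+2HD\,\bar\epsilon$$
*for all $K\ge K_\epsilon$, where*
$$K_\epsilon=\Big\lceil\theta^{-1}\log\frac{4H}\epsilon\Big\rceil=O\Big(\frac{n^4\ell^4H^7D^4}{\sigma^4\epsilon^3}\log\frac{4H}\epsilon\Big).$$

Next we verify both assumptions for convex stochastic control. The proof is in Appendix C.

**Theorem 4 (Convex control).** *Let $\kappa\ge1$ and let $r$ and $F$ be twice continuously differentiable. Suppose that:*

- *$r$ is concave, with $|\nabla r|\le1$ and $\|\nabla^2r\|\le1$. It may be unbounded.*
- *$\|D_sF\|\le1-1/\kappa$, $\|D_aF\|\le\kappa$, $\|D^2F\|\le\kappa$ and $\operatorname{diam}\mathcal A\le\kappa$.*
- *$z_0$ and $F(0,a_\circ,\xi)$ are integrable for some $a_\circ\in\mathcal A$.*

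*Suppose also that, for every $\xi$, one of the following holds:*

*(a) $F$ is affine in $(s,a)$;*

*(b) each coordinate of $F$ is concave in $(s,a)$, and $F$ and $r$ are coordinatewise nondecreasing in $s$.*

*Then, after a potential-based shaping and a rescaling of the reward, Assumptions 1 and 2 hold with $\ell=6\kappa^2$ and $D=\kappa^3$. In the original units, SA-WPO attains*
$$J^\star-\mathbb EJ(\pi_K)\le\epsilon+2H\kappa^3\bar\epsilon\qquad\text{with}\qquad K=\operatorname{poly}(n,H,\kappa,1/\sigma,1/\epsilon).$$
*The algorithm does not need to know the shaping function.*

**Remark 1.** Every stable linear system is contractive after a change of coordinates. Case (a) also allows unobserved multiplicative noise, and case (b) is the usual structure of growth and resource models. The iteration bounds have no explicit dependence on the action dimension.

The last two results explain the design. They are proved in Appendix D. The first shows that the state move cannot be dropped.

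**Proposition 1.** *In the motivating example, for every $\gamma\in[1/2,1)$ there is a deterministic policy with $J^\star-J(\pi)\ge H$ such that*
$$\partial_aQ^\pi(s,\pi(s))=0\quad\text{and}\quad\partial_a^2Q^\pi(s,\pi(s))<-1\qquad\text{for every }s.$$
*It is a fixed point of the unregularized Wasserstein gradient flow on actions. It is also a fixed point of exact WPO with quadratic cost, for every sufficiently large multiplier.*

The second removes the mismatch coefficient from the classical optimality certificate of Kakade and Langford (2002).

**Proposition 2.** *Under Assumptions 1 and 2, every policy satisfies*
$$J^\star-J(\pi)\le\frac{3D}\sigma\sqrt{H^3\;\mathbb E_{s\sim\rho^\pi}\max_aA^\pi(s,a)} .$$

Proposition 2 applies to any method that drives the on-policy greedy advantage to zero. Using it directly, however, requires a critic that is accurate at all actions and a global maximization in $m$ dimensions. SA-WPO needs neither.

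**Remark 2.** Proposition 2 has no analogue without noise. In the motivating example, take $\sigma=0$, $s_0=1$ and $\gamma\ge1/2$. Let $\pi(1)=\pi(3)=1$ and $\pi(s)=3$ otherwise. Then $Q^\pi(1,1)=-H$ and $Q^\pi(1,3)=-9-\gamma H$. Every other action has value at most $-9\gamma-\gamma^2H<-H$. The on-policy greedy advantage is therefore zero, while the optimality gap is $H$.

## 5 A Practical Algorithm

We estimate both fields with the one-point estimator of Flaxman et al. (2005). Suppose that $\mathcal A$ contains a known ball with center $c$ and radius $r_0$, and fix $\nu\in(0,1]$.

To draw $s\sim\rho^\pi$, run $\pi$ and stop before each action with probability $1-\gamma$. A *rollout* from $(s,a)$ plays $a$ and then follows $\pi$, stopping after each reward with probability $1-\gamma$. Its undiscounted reward sum $Y$ has mean $Q^\pi(s,a)$. Together these steps take one episode of expected length at most $2H$, with no reset to an intermediate state.

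**Algorithm 1: On-policy SA-WPO**

*Input:* a policy $\pi_0$, critic classes $\mathcal G_S$ and $\mathcal G_A$, and parameters $\delta,\nu,N,K$. For $k=0,\dots,K-1$:

1. Repeat $N$ times. Draw $s\sim\rho^{\pi_k}$, a uniform unit vector $e\in\mathbb R^n$, and $a\sim\pi_k(\cdot|s+\delta e)$. Roll out from $(s,a)$. Record the input $s$ and the target $(n/\delta)Ye$.
2. Repeat $N$ times. Draw $(s,a)\sim\rho^{\pi_k}$ and a uniform unit vector $e\in\mathbb R^m$. Roll out from $(s,(1-\nu)a+\nu(c+r_0e))$. Record the input $(s,a)$ and the target $mYe/(\nu r_0)$.
3. Fit $\hat g_S\in\mathcal G_S$ and $\hat g_A\in\mathcal G_A$ by least squares.
4. Define $\pi_{k+1}$ by (SA-WPO).

Every branch of the update calls the previous policy exactly once. An action from $\pi_K$ therefore costs one call to $\pi_0$, at most $K$ critic evaluations, and at most $K$ linear maximizations over a convex set. No actor has to be fitted.

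**Theorem 5 (Sample complexity).** *Let Assumptions 1 and 2 hold, and let each critic class have at most $M\ge2$ elements. Let $B$ bound the sup norms of these elements and the root mean squares of the targets. Suppose that at every iterate*
$$\min_{g\in\mathcal G_S}\|g-g_S^{\pi_k}\|_{L^2(\rho^{\pi_k})}+\min_{g\in\mathcal G_A}\|g-g_A^{\pi_k}\|_{L^2(\rho^{\pi_k})}\le\epsilon_{\rm app}.$$
*Take $\delta$ and $K=K_\epsilon$ from Theorem 3, and set*
$$\nu=\min\Big\{1,\frac{\epsilon}{8LHD\operatorname{diam}\mathcal A}\Big\},\qquad N=\Big\lceil\Big(\frac{24HDB}\epsilon\Big)^4\log M\Big\rceil .$$
*Then Algorithm 1 uses $2NK$ episodes, and*
$$J^\star-\mathbb EJ(\pi_K)\le2\epsilon+2HD\,\epsilon_{\rm app}.$$

The proof is in Appendix E. Since $\mathbb EY^2\le2H^2$, the targets have root mean square at most $\sqrt2H\max\{n/\delta,\ m/(\nu r_0)\}$. For polynomially bounded critics, the number of episodes is therefore polynomial in all parameters and logarithmic in $M$.

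**Remark 3.** Theorem 5 also applies in the setting of Theorem 4, using the observed rewards. Shaping shifts the mean of $Y$ by a function of $s$, which leaves the conditional means of the targets unchanged. The constant $B$ then also depends on the second moment of the observed returns.

## 6 Conclusion

We have shown that a metric-aware trust region can replace coverage, provided that the metric includes the state. The resulting method reduces stable convex stochastic control to polynomially many on-policy regressions, and it finds locally optimal trajectories in general smooth systems.

The guarantees have three limits. They need a full-rank Gaussian noise component. Global optimality needs Assumption 2. The final accuracy depends on how well the critic classes fit two fields on-policy. We have not optimized the exponents or run experiments. Degenerate noise, as in underactuated mechanical systems, is the most important case left open.

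## A Proof of Theorem 1

Fix $\pi=\pi_k$ and drop it from the superscripts. We have $|Q|,|V|\le H$.

Consider any controlled process whose actions do not anticipate the noise. Given its past and its current action, the mean of $r(s'_t,a'_t)+\gamma V(s'_{t+1})$ is $Q(s'_t,a'_t)$. Telescoping gives the performance difference identity
$$J'-J(\pi)=\sum_t\gamma^t\,\mathbb EA(s'_t,a'_t).\tag{1}$$

Let $\tilde V(z)=\mathbb EV(z+\sigma W)$. With $a\sim\pi(\cdot|z+\sigma W)$, define
$$\psi(z,x)=\mathbb E\,Q(z+x+\sigma W,a)-\tilde V(z+x),$$
$$h(z)=\mathbb E\,\nabla_sQ(z+\sigma W,a)-\nabla\tilde V(z).$$
Thus $\psi(z,x)$ is the mean advantage when the state is displaced by $x$ and the action ignores the displacement.

**Lemma 1.** *We have $\|\nabla^2Q\|\le L$. The field $h$ is $L$-Lipschitz, and $|\psi(z,x)-h(z)\cdot x|\le L|x|^2$.*

*Proof.* Let $f$ be measurable, scalar or vector valued, with $|f|\le C$. Along a unit vector $w$, the first two derivatives of $z\mapsto\mathbb Ef(z+\sigma W)$ are
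$$\sigma^{-1}\mathbb E[f(z+\sigma W)(w\cdot W)]\quad\text{and}\quad\sigma^{-2}\mathbb E[f(z+\sigma W)((w\cdot W)^2-1)].$$
Their norms are at most $C/\sigma$ and $\sqrt2C/\sigma^2$. Hence $|\nabla\tilde V|\le H/\sigma$ and $\|\nabla^2\tilde V\|\le\sqrt2H/\sigma^2\le L/2$.

Since $Q=r+\gamma\,\mathbb E_\xi\tilde V(F)$, the chain rule gives
$$|\nabla Q|\le\frac{2\ell H}\sigma,\qquad\|\nabla^2Q\|\le\ell+\frac{\ell H}\sigma+\frac{\sqrt2\,\ell^2H}{\sigma^2}\le L .$$

The first term of $h$ is the Gaussian smoothing of $s\mapsto\mathbb E_{a\sim\pi(\cdot|s)}\nabla_sQ(s,a)$, a field bounded by $2\ell H/\sigma$. Its Lipschitz constant is therefore at most $2\ell H/\sigma^2\le L/2$. The second term is also $L/2$-Lipschitz.

Finally, $\psi(z,0)=0$, $\nabla_x\psi(z,0)=h(z)$ and $\|\nabla_x^2\psi\|\le2L$. Taylor's theorem gives the last claim. ∎

Define $\Gamma(s,a)=\max\{g_A(s,a)\cdot(b-a):b\in\mathcal A,\ |b-a|\le\delta\}$.

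**Lemma 2.** $\Phi_\delta(\pi)\le H\big(\delta\,\mathbb E_\rho|h(z)|+\mathbb E_\rho\Gamma+\tfrac52L\delta^2\big)$.

*Proof.* For a $\delta$-neighbor, write
$$A(s'_t,a'_t)=[Q(s'_t,a'_t)-Q(s'_t,a_t)]+[Q(s'_t,a_t)-V(s'_t)].$$
By Lemma 1, the first bracket is at most
$$\nabla_aQ(s'_t,a_t)\cdot(a'_t-a_t)+\tfrac12L\delta^2\le\Gamma(s_t,a_t)+\tfrac32L\delta^2 .$$

The two processes share $W_t$, so $x_t:=z'_t-z_t$ equals $s'_t-s_t$ and $|x_t|\le\delta$. Given $(z_t,z'_t)$, the vector $W_t$ is standard normal and $a_t\sim\pi(\cdot|z_t+\sigma W_t)$. The conditional mean of the second bracket is therefore
$$\psi(z_t,x_t)\le\delta|h(z_t)|+L\delta^2 .$$
Substituting both bounds into (1) proves the lemma. ∎

Let $\mathbb A_S$ and $\mathbb A_A$ be the means of $A(s,b)$ when $s\sim\rho$ and $b$ is drawn from $\pi^S(\cdot|s)$ and $\pi^A(\cdot|s)$, respectively.

**Lemma 3.** *The two moves satisfy*
$$n\mathbb A_S\ge\delta\,\mathbb E_\rho|h(z)|-2\delta\,\mathbb E_\rho|\hat g_S-g_S|-4nL\delta^2,$$
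$$\mathbb A_A\ge\mathbb E_\rho\Gamma-2\delta\,\mathbb E_\rho|\hat g_A-g_A|-\tfrac12L\delta^2 .$$

*Proof.* Put $\Delta(s,u)=q(s,u)-V(s)$. Since $\mathbb Ee=0$, we have $g_S(s)=(n/\delta)\,\mathbb E_e[\Delta(s,\delta e)e]$.

The direction chosen by the state move has density $1+v(s)\cdot e$ with respect to the uniform law. Consequently,
$$\mathbb A_S=\mathbb E_\rho\mathbb E_e\Delta(s,\delta e)+\frac\delta n\,\mathbb E_\rho[v\cdot g_S].\tag{2}$$

By the definition of $\psi$,
$$\mathbb E_W\Delta(z+\sigma W,u)=\psi(z+u,-u).$$
The Taylor bound and the Lipschitz bound in Lemma 1 now give
$$\mathbb E_W\Delta(z+\sigma W,\delta e)=-\delta\,h(z)\cdot e+R(z,e),\qquad|R(z,e)|\le2L\delta^2.\tag{3}$$

Under $\rho$, we have $s=z+\sigma W$ with $W$ independent of $z$. Averaging (3) over $e$ and $z$ shows that the first term of (2) is at least $-2L\delta^2$.

Next multiply (3) by $(n/\delta)e$ and average over $e$. Since $\mathbb E[ee^\top]=I/n$,
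$$\big|\mathbb E_Wg_S(z+\sigma W)+h(z)\big|\le2nL\delta .$$
Jensen's inequality yields $\mathbb E_\rho|g_S|\ge\mathbb E_\rho|h|-2nL\delta$. Moreover,
$$v\cdot g_S\ge|\hat g_S|-|\hat g_S-g_S|\ge|g_S|-2|\hat g_S-g_S| .$$
Inserting these bounds into (2) proves the first claim.

For the second claim, let $b$ be the action chosen from $a$. The linear objectives defined by $\hat g_A$ and $g_A$ differ by at most $\delta|\hat g_A-g_A|$ on feasible displacements. Hence
$$g_A\cdot(b-a)\ge\Gamma-2\delta|\hat g_A-g_A| .$$
Also $Q(s,b)-Q(s,a)\ge g_A\cdot(b-a)-L\delta^2/2$. Take expectations and use $\mathbb E_\rho A(s,a)=0$. ∎

*Proof of Theorem 1.* At each step, $\pi_{k+1}$ departs from $\pi$ with probability at most $2\alpha$. Coupling the two trajectories until the first departure, their state laws at time $t$ differ by at most $2\alpha t$ in total variation. Their state visitation distributions therefore differ by at most $2\alpha H$.

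The function $s\mapsto\mathbb E_{a\sim\pi_{k+1}(\cdot|s)}A(s,a)$ is bounded in absolute value by $4\alpha H$. Its means under the two visitation distributions thus differ by at most $16\alpha^2H^2$. By (1),
$$J(\pi_{k+1})-J(\pi)\ge\frac{\alpha H}n\,(n\mathbb A_S+\mathbb A_A)-16\alpha^2H^3 .$$

Our choice of $\alpha$ gives $16\alpha^2H^3=(\alpha H/n)\,nL\delta^2$. Lemmas 2 and 3 then show that the right side is at least
$$\frac\alpha n\Big[\Phi_\delta(\pi)-2H\delta\epsilon_k-(5n+3)HL\delta^2\Big].$$
Since $5n+3\le8n$, the theorem follows. ∎

## B Proofs of Theorems 2 and 3

Both prescribed radii are at most $\sigma/\ell$, so Theorem 1 applies.

For Theorem 2, sum Theorem 1 over $k<K$ and use $J(\pi_K)-J(\pi_0)\le2H$. This gives
$$\frac1K\sum_{k<K}\frac{\mathbb E\Phi_\delta(\pi_k)}\delta\le\frac{2nH}{\alpha\delta K}+8nLH\delta+2H\bar\epsilon .$$
Each of the first two terms is at most $\epsilon/2$.

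For Theorem 3, note that $\delta\le1\le D$ and $\theta\le1$. Theorem 1 and Assumption 2 give
$$J^\star-J(\pi_{k+1})\le(1-\theta)\,(J^\star-J(\pi_k))+\theta HD\,(2\epsilon_k+8nL\delta).$$
Take expectations and iterate from $J^\star-J(\pi_0)\le2H$ to obtain the first bound.

With the prescribed $\delta$, we have $8nLHD\delta=\epsilon/2$. For $K\ge K_\epsilon$, we also have $2H(1-\theta)^K\le\epsilon/2$. The stated order of $K_\epsilon$ follows from $\theta^{-1}=16nDH^2/(L\delta^3)$. ∎

## C Proof of Theorem 4

**Regularity.** We use potential-based shaping (Ng et al., 1999). Let $X_t(s)$ be the state at time $t$ when the system starts from $s$ and always plays $a_\circ$. Put
$$V_\circ(s)=\sum_t\gamma^t\,\mathbb E\,r(X_t(s),a_\circ).$$
Contraction and the integrability assumptions bound the first moments of the states uniformly in time, under any control. In particular, $V_\circ$ is finite.

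With $\lambda=1-1/\kappa$, the chain rule gives
$$\|DX_t\|\le\lambda^t,\qquad\|D^2X_{t+1}\|\le\lambda\|D^2X_t\|+\kappa\lambda^{2t}.$$
Hence $\sum_t\|DX_t\|\le\kappa$ and $\sum_t\|D^2X_t\|\le\kappa^3$. It follows that $|\nabla V_\circ|\le\kappa$ and $\|\nabla^2V_\circ\|\le2\kappa^3$.

Define the shaped reward
$$\tilde r(s,a)=r(s,a)+\gamma\,\mathbb EV_\circ(F(s,a,\xi)+\sigma W)-V_\circ(s).$$
It vanishes at $a=a_\circ$ and is $(1+\kappa^2)$-Lipschitz in $a$, so $|\tilde r|\le2\kappa^3$. Using $\|DF\|\le2\kappa$,
$$|\nabla\tilde r|\le1+2\kappa^2+\kappa\le4\kappa^2,\qquad\|\nabla^2\tilde r\|\le1+8\kappa^5+\kappa^2+2\kappa^3\le12\kappa^5 .$$
Thus $\tilde r/(2\kappa^3)$ and $F$ satisfy Assumption 1 with $\ell=6\kappa^2$.

By telescoping, shaping subtracts $\mathbb EV_\circ(s_0)$ from every return and $V_\circ(s)$ from every $Q^\pi(s,a)$. It changes neither differences of returns nor the fields $g_S^\pi$ and $g_A^\pi$. Rescaling multiplies these quantities by a common factor, and the two moves depend only on the directions of the critics.

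**Interpolation.** Run $\pi$ and an arbitrary history-dependent policy $\bar\pi$ with the same initial state and noise. Call their trajectories $(s_t,a_t)$ and $(\bar s_t,\bar a_t)$. For $\delta\le\kappa^3$, let $\tau=\delta/\kappa^3$, and drive a third process with
$$a'_t=(1-\tau)a_t+\tau\bar a_t\in\mathcal A .$$
These actions depend only on the information allowed for a neighbor, because $W_1,\dots,W_t$ can be recovered from it. We have $|a'_t-a_t|\le\tau\kappa\le\delta$. Contraction gives
$$|s'_t-s_t|\le\sum_{j\ge0}\lambda^j\kappa\cdot\tau\kappa=\delta .$$
So the third process is a $\delta$-neighbor of $\pi$.

In case (a), induction gives $s'_t=(1-\tau)s_t+\tau\bar s_t$. In case (b), monotonicity and concavity of $F$ give $s'_t\ge(1-\tau)s_t+\tau\bar s_t$ coordinatewise, again by induction. In both cases,
$$r(s'_t,a'_t)\ge(1-\tau)\,r(s_t,a_t)+\tau\,r(\bar s_t,\bar a_t).$$
Therefore $J'-J(\pi)\ge\tau(J(\bar\pi)-J(\pi))$. Taking the supremum over $\bar\pi$ proves Assumption 2 with $D=\kappa^3$.

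Finally, apply Theorem 3 with accuracy $\epsilon/(2\kappa^3)$ and undo the rescaling. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $b\in[1.01,1.1]$ and $b'\in[-2.1,-2.01]$, let $\pi$ play $b'$ on $I=(-2,1)$ and $b$ elsewhere. Its action-value function does not depend on the state, so we write it as $Q(a)$.

Put $j=Q(b)-Q(b')$ and $p(a)=\mathbb P(a+0.01W\in I)$. Then $V=Q(b)-j\mathbf 1_I$, and
$$Q(a)=-a^2+\gamma Q(b)-\gamma j\,p(a),\qquad j=\frac{b'^2-b^2}{1+\gamma\,(p(b)-p(b'))}.$$
Both $p(b)$ and $p(b')$ lie in $[0,0.16]$, and $b'^2-b^2\in[2.8,3.4]$. Hence $j$ is continuous in $(b,b')$ and $\gamma j\in[1,5]$.

With $\varphi$ the standard normal density,
$$Q'(a)=-2a+100\gamma j\,\big[\varphi(100(a-1))-\varphi(100(a+2))\big].$$
Since $\varphi(1)>0.24$ and $\varphi(10)<10^{-22}$, every such pair $(b,b')$ satisfies
$$Q'(1.01)>0>Q'(1.1),\qquad Q'(-2.1)>0>Q'(-2.01).$$
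The continuous map $(b,b')\mapsto(Q'(b),Q'(b'))$ therefore has components of opposite signs on the corresponding opposite sides of the rectangle. By the Poincaré–Miranda theorem, it has a zero.

At this zero, consider
$$Q''(a)=-2+10^4\gamma j\,\big[\varphi'(100(a-1))-\varphi'(100(a+2))\big].$$
For $a\in\{b,b'\}$, the nearer endpoint of $I$ contributes a negative term. The farther endpoint contributes at most $5\cdot10^4\cdot300\,\varphi(300)<1$. Hence $Q''(a)<-1$.

Both actions have absolute value above $1$, so $J(\pi)\le-H$, whereas $J^\star=0$. The action gradient vanishes at $\pi(s)$, so the gradient flow is stationary. If $2\beta>\max Q''$, the WPO objective $Q(a)-\beta(a-\pi(s))^2$ is strictly concave and is maximized at $a=\pi(s)$. ∎

*Proof of Proposition 2.* Let $f(s)=\max_aA^\pi(s,a)$, which lies in $[0,2H]$. Take any $\sigma$-neighbor, with $x_t$ as in Lemma 2. Conditionally on $(z_t,x_t)$,
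$$\mathbb Ef(s'_t)=\mathbb E[f(s_t)\Lambda_t],\qquad\Lambda_t=\exp\Big(\frac{x_t\cdot W_t}\sigma-\frac{|x_t|^2}{2\sigma^2}\Big).$$
The second moment of $\Lambda_t$ is $\exp(|x_t|^2/\sigma^2)<3$. By (1) and the Cauchy–Schwarz inequality,
$$\Phi_\sigma(\pi)\le H\sqrt{3\,\mathbb E_\rho f^2}\le\sqrt{6H^3\,\mathbb E_\rho f}.$$
Apply Assumption 2 with $\delta=\sigma$. ∎

## E Proof of Theorem 5

Condition on $\pi_k$ and consider either regression, with class $\mathcal G$, input $X$ and target $T$. Let $\bar g(X)=\mathbb E[T|X]$.

Least squares minimizes the empirical mean of $|g(X)|^2-2g(X)\cdot T$. These losses have the envelope $B^2+2B|T|$, whose root mean square is at most $3B^2$. The expected excess risk is at most the expected supremum over $\mathcal G$ of the population loss minus the empirical loss. By symmetrization and the maximal inequality for $M$ sub-Gaussian variables, this is at most $6B^2\sqrt{2\log M/N}$. Therefore, in $L^2(\rho^{\pi_k})$,
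$$\mathbb E\|\hat g-\bar g\|\le\min_{g\in\mathcal G}\|g-\bar g\|+3B\Big(\frac{\log M}N\Big)^{1/4}.\tag{4}$$

For the state critic, $\bar g=g_S^{\pi_k}$ by definition. For the action critic, the divergence theorem gives
$$\bar g(s,a)=\mathbb E_w\,\nabla_aQ^{\pi_k}\big(s,(1-\nu)a+\nu(c+r_0w)\big),$$
where $w$ is uniform on the unit ball. Each action in this average belongs to $\mathcal A$ and lies within $\nu\operatorname{diam}\mathcal A$ of $a$. By Lemma 1, $|\bar g-g_A^{\pi_k}|\le L\nu\operatorname{diam}\mathcal A$.

Adding (4) for the two critics and using the triangle inequality,
$$\mathbb E\,\epsilon_k\le\epsilon_{\rm app}+2L\nu\operatorname{diam}\mathcal A+6B\Big(\frac{\log M}N\Big)^{1/4}\le\epsilon_{\rm app}+\frac\epsilon{2HD}.$$
Theorem 3 now gives $J^\star-\mathbb EJ(\pi_K)\le2\epsilon+2HD\,\epsilon_{\rm app}$. ∎
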